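# A SHORT PROOF OF THE 1/n RATE IN PROBABILITY FOR NEWTON-RAPHSON STOCHASTIC APPROXIMATION OVER THE INTEGERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the Newton–Raphson type algorithm of Lim (2009) for minimizing a function on the integers from noisy observations. We give a short proof that the iterates converge to the minimizer with probability one and that the error is $O_p(1/n)$. We assume that the minimizer is the only local minimum, that successive differences of the objective stay away from zero and grow at most linearly, and that the errors are independent and identically distributed with mean zero and finite variance. We exclude one noise-free case, in which both conclusions are false. Both results come from one second-moment inequality, and the rate follows by telescoping a truncated square. The original assumptions of a large gain constant, bounded errors, and a bounded starting point are not needed.

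## 1 INTRODUCTION

Order quantities and buffer sizes are integers, and the cost of a given choice can often be observed only through simulation. Stochastic approximation (Robbins and Monro 1951) can be adapted to such problems by keeping a real-valued iterate and simulating at neighboring integers; an early discrete version is due to Dupač and Herkenrath (1982). Lim (2009) studied the recursion

$$\theta_{n+1}=\theta_n-\frac cn\,\frac{D_n}{H_n},$$

where $D_n$ is a noisy first difference of the objective and $H_n$ is a truncated average of noisy second differences. The main results of that paper are convergence with probability one and an error of order $1/n$ in probability. The rate is fast because the slope does not shrink near the minimizer.

Most of the work in Lim (2009) concerns the rate. That argument uses the convergence of $H_n$ to obtain a drift for $n(\theta_n-\theta_*)$, and then decomposes each tail according to the last visit to the other side of the minimizer $\theta_*$. The pieces are estimated with moments of order $p>6$, using a martingale inequality of Li (2003) and a lemma of Venter (1966). The same decomposition appears in Pemantle and Rosenthal (1999), whose moment bounds for processes with negative drift require $p>2$. Lim (2011) obtained the rate $1/n$ in the mean for convex objectives that are nondifferentiable at the minimizer.

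A second route is the exponential Lyapunov function of Hajek (1982), which Law, Walton, and Yang (2022) extended to decreasing gains. It requires a uniform exponential moment for the scaled increments. In the present problem, it would therefore need light-tailed errors and a separate argument to control the unbounded slopes. For constant gains and convex Lipschitz objectives on the line, Beretta et al. (2026a) handle independent errors of finite variance by comparison with a stationary reflected Markov chain.

Our proof uses none of these tools. To bound the error at time $n$, we follow the quantity

$$V_k=\min\left(1,\frac{(\theta_k-\theta_*)^2}{r_k^2}\right),\qquad n/2\le k\le n,$$

where the radius $r_k$ shrinks linearly to $t/n$, no faster than the drift moves the iterate. Outside the radius, $V_k$ equals one and cannot increase. Inside, the drift pays for the shrinking, and only a second-order term remains. These terms add up to $O(1/t)$ for large $t$, which gives the rate. There are no random times, maximal inequalities, or moments beyond the second, and the limit of $H_n$ plays no role.

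Several ingredients are classical. Our one-step inequality is close to the condition of Dvoretzky (1956). As in Lim (2009), convergence with probability one comes from the supermartingale argument of Robbins and Siegmund (1971); we add a treatment of integer iterates, at which the drift vanishes. Time-dependent Lyapunov functions are a standard tool (Kushner 1967), and Beretta et al. (2026b) truncate the noise at a level proportional to the remaining time. Our contribution is the derivation of the rate from $V_k$, of which we know no earlier instance.

Section 2 states the algorithm and the theorems, and Section 3 proves them. Section 4 illustrates the assumptions on a quadratic objective.

## 2 PROBLEM FORMULATION AND MAIN RESULTS

Let $f:\mathbb Z\to\mathbb R$, and let $\theta_*$ be an optimal solution of

$$\min_{\theta\in\mathbb Z} f(\theta).$$

Write $\lfloor x\rfloor$, $\lceil x\rceil$, and $[x]$ for the floor, the ceiling, and the nearest integer to $x$, with any fixed rule for ties. Let $x_+=\max(x,0)$. At iteration $n$, the observations are

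$$
\begin{aligned}
X_n^+&=f(\lceil\theta_n\rceil)+\varepsilon_n^+, & X_n^-&=f(\lfloor\theta_n\rfloor)+\varepsilon_n^-,\\
X_n'&=f([\theta_n]-1)+\varepsilon_n', & X_n''&=f([\theta_n])+\varepsilon_n'', & X_n'''&=f([\theta_n]+1)+\varepsilon_n'''.
\end{aligned}
$$

All the errors are independent and identically distributed with mean zero. The starting point $\theta_1$ is any real random variable independent of the errors; in particular, it may be a random integer. Fix constants $c>0$ and $0<a<b<\infty$.

**Algorithm** (Lim 2009). For $n=1,2,\dots$:

1. Compute $G_n=\frac1n\sum_{i=1}^n(X_i'-2X_i''+X_i''')$ and $H_n=\min(b,\max(a,G_n))$.
2. Update

$$\theta_{n+1}=\theta_n-\frac cn\,\frac{X_n^+-X_n^-}{H_n}.\tag{1}$$

We keep the original numbering of the assumptions.

- **A1.** The only $\theta\in\mathbb Z$ with $f(\theta)\le\min(f(\theta-1),f(\theta+1))$ is $\theta_*$.
- **A2.** $a<f(\theta_*+1)-2f(\theta_*)+f(\theta_*-1)<b$.
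- **A3.** The errors have variance at most $\sigma^2<\infty$.
- **A4.** For some $\beta>0$ and all $\theta\in\mathbb Z$, $|f(\theta+1)-f(\theta)|\ge\beta$.
- **A5.** For some $C<\infty$ and all $\theta\in\mathbb Z$, $|f(\theta+1)-f(\theta)|\le C(1+|\theta-\theta_*|)$.

For the rate, Lim (2009) makes two further assumptions, which we do not use.

- **A6.** $c\gamma>f(\theta_*+1)-2f(\theta_*)+f(\theta_*-1)$, where $\gamma=\inf_{\theta\notin\mathbb Z}|f(\lceil\theta\rceil)-f(\lfloor\theta\rfloor)|/|\theta-\theta_*|>0$.
- **A7.** The errors and $\theta_1$ are bounded by a constant.

The infimum in A6 is printed there over all real $\theta$. Integers have to be omitted for it to be positive.

Integers also force a small correction to the original statements. If the errors vanish and $\theta_n$ is an integer, then $X_n^+=X_n^-$ and the algorithm never moves again. We therefore make the following condition explicit.

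- **A0.** Either the errors have positive variance, or with probability one no iterate lies in $\mathbb Z\setminus\{\theta_*\}$.

If A0 fails, the algorithm stops at a wrong integer with positive probability, and both conclusions below are false. Thus A0 excludes no case in which either conclusion holds.

Define

$$\mu=\min\left(1,\frac{c\beta}{b}\right),\qquad L=\frac{2cC}{a},\qquad B=L^2+\frac{2c^2\sigma^2}{a^2}.$$

**Theorem 1** *If A0–A5 hold, then $\theta_n$ converges to $\theta_*$ with probability one.*

**Theorem 2** *If A0–A5 hold, then for every $t>0$,*

$$\limsup_{n\to\infty}P\bigl(n|\theta_n-\theta_*|\ge t\bigr)\le 4B\left(\frac1{t^2}+\frac1{\mu t}\right).\tag{2}$$

*In particular, $|\theta_n-\theta_*|=O_p(1/n)$.*

## 3 PROOFS

Translating by an integer, we take $\theta_*=0$. Let $E_k$ denote conditional expectation given $\theta_1$, all errors from iterations before $k$, and $\varepsilon_k',\varepsilon_k'',\varepsilon_k'''$. This information increases with $k$, determines $\theta_k$ and $H_k$, and is independent of $\xi_k=\varepsilon_k^+-\varepsilon_k^-$. Set $J_k=0$ if $\theta_k$ is a nonzero integer, and $J_k=1$ otherwise.

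**Proof of Theorem 1** We begin with the inequality on which both theorems rest:

$$E_k\theta_{k+1}^2\le\left(|\theta_k|-\frac{\mu J_k}{k}\right)_+^2+\frac B{k^2}\qquad\text{for }k\ge L.\tag{3}$$

Each unit step away from $0$ increases $f$ by at least $\beta$. Otherwise, by A4, some such step would decrease $f$. Since $f$ is bounded below and each decrease is at least $\beta$, continuing in that direction would lead to a second local minimum, contrary to A1.

Let $d_k=c\,(f(\lceil\theta_k\rceil)-f(\lfloor\theta_k\rfloor))/H_k$. By (1) and A3,

$$E_k\theta_{k+1}^2\le\left(\theta_k-\frac{d_k}k\right)^2+\frac{2c^2\sigma^2}{a^2k^2}.$$

If $\theta_k$ is an integer, then $d_k=0$ and (3) follows. Otherwise $d_k$ has the sign of $\theta_k$, and A4 and A5 give $\mu\le|d_k|\le L(1+|\theta_k|)$. Hence, for $k\ge L$,

$$-\frac Lk\le|\theta_k|-\frac{|d_k|}k\le|\theta_k|-\frac\mu k.$$

The square of the middle term equals $(\theta_k-d_k/k)^2$ and is at most $(|\theta_k|-\mu/k)_+^2+L^2/k^2$. This proves (3).

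To prove convergence, we may condition on $\theta_1$ and treat it as a constant. Every iterate is then square integrable by A3 and A5. Dropping the positive part in (3) and expanding the square shows that

$$\theta_n^2+2\mu\sum_{L\le k<n}\frac{J_k|\theta_k|}{k}+\sum_{k\ge n}\frac{B+1}{k^2},\qquad n\ge L,$$

is a nonnegative supermartingale, so it has a finite limit with probability one. Consequently $\sum_kJ_k|\theta_k|/k<\infty$ and $|\theta_n|$ converges. The limit must be zero once we show that

$$\sum_k J_k/k=\infty\quad\text{with probability one.}\tag{4}$$

Under the second alternative of A0, every $J_k$ equals one and (4) is immediate. Under the first, choose $R$ with $q=P(0<|\xi_1|\le R)>0$, and let $I_k$ be the indicator of $\{0<|\xi_k|\le R\}$. If $k>cR/a$, $J_k=0$, and $I_k=1$, then the iterate moves from an integer by a distance strictly between $0$ and $1$, so $J_{k+1}=1$. Thus $J_k+J_{k+1}\ge I_k$ for $k>cR/a$.

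The series $\sum_k(I_k-q)/k$ has independent centered terms with summable variances, so it converges with probability one. Hence $\sum_kI_k/k=\infty$, which gives (4). □

**Proof of Theorem 2** Fix $t>0$ and $n\ge2\max(t,L)$, and let $m=\lceil n/2\rceil$. For $m\le k\le n$, define

$$r_k=\frac{t+\mu(n-k)}n\in(0,1],\qquad V_k=\min\left(1,\frac{\theta_k^2}{r_k^2}\right).$$

We claim that

$$E_kV_{k+1}\le V_k+\frac{B}{(k\,r_{k+1})^2}\qquad\text{for }m\le k<n.\tag{5}$$

If $|\theta_k|\ge r_k$, this holds because $V_{k+1}\le1=V_k$. If $|\theta_k|<r_k$, then $J_k=1$ because $r_k\le1$. Since $\mu/k\ge\mu/n=r_k-r_{k+1}$,

$$\left(|\theta_k|-\frac\mu k\right)_+\le|\theta_k|-(r_k-r_{k+1})\frac{|\theta_k|}{r_k}=r_{k+1}\frac{|\theta_k|}{r_k}.$$

Substituting this in (3) and dividing by $r_{k+1}^2$ gives (5).

Now take expectations in (5) and sum over $k$. Since $r_n=t/n$ and $k\,r_{k+1}\ge(t+\mu(n-k-1))/2$,

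$$P(n|\theta_n|\ge t)\le EV_n\le EV_m+\sum_{j=0}^\infty\frac{4B}{(t+\mu j)^2}\le EV_m+4B\left(\frac1{t^2}+\frac1{\mu t}\right).$$

As $n\to\infty$, we have $r_m\to\mu/2>0$, while $\theta_m\to0$ with probability one by Theorem 1. Bounded convergence gives $EV_m\to0$, which proves (2). The right side of (2) tends to zero as $t\to\infty$, so $n|\theta_n|$ is bounded in probability. □

**Remark 1** The proofs use only that $H_k$ lies in $[a,b]$ and is determined by the information in $E_k$. Both theorems therefore remain true without A2.

**Remark 2** Lim (2009) approaches Theorem 2 through the sufficient condition $\sup_nE(n|\theta_n-\theta_*|)<\infty$. We neither use nor claim this bound. It can fail under A0–A5, for instance when $f(\theta)=|\theta|$ and $E|\theta_1|=\infty$.

## 4 A NUMERICAL EXAMPLE

Take $f(\theta)=\theta^2$, $a=1$, and $b=3$. Then $\theta_*=0$, every second difference equals $2$, and we may use $\beta=1$ and $C=2$. Here $\gamma=1$, so A6 requires $c>2$.

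First let $c=3$ and let the errors vanish, so that $H_n=2$. Starting from $\theta_1=1$, the iterates are $1,1,1,\dots$. Starting from $\theta_1=1/2$, they are $1/2,-1,-1,\dots$. In both cases A1–A7 hold, yet the iterates do not converge to $\theta_*$. This shows that A0 cannot be omitted.

Next let $c=1$ and let the errors be standard normal. Both A6 and A7 now fail, but A0–A5 hold, with $\mu=1/3$, $L=4$, and $B=18$. For any starting point and every $t>0$, Theorem 2 gives

$$\limsup_{n\to\infty}P(n|\theta_n|\ge t)\le\frac{72}{t^2}+\frac{216}{t}.$$

We have not tried to optimize the constants.
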